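# A Sharp Computational Threshold for Transfer Learning from Many Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a target network on $n$ nodes from its subgraph on $n_Q=o(n)$ nodes and from $L$ sparse source networks with the same latent variables. The source and target kernels are unknown and need not be smooth or similar. Let $d$ be the average degree summed over the sources, with $1\ll d\ll\sqrt L$. Given unlimited computation, any $n_Q\to\infty$ suffices for vanishing error. We show that polynomial time suffices once $n_Q\gg\sqrt{nL}/d$, by using the target to decide how the sources are combined. Our main result locates this transition exactly for irreducible source models whose structure cancels under pooling. The critical target size is $\sqrt{\tau_c nL}/d$, where $\tau_c$ is the blow-up point of an explicit cubic operator recursion. Above this size, a polynomial-time algorithm that knows neither kernel has vanishing error. Below it, no low-degree estimator improves on a constant. For two communities with contrast $\epsilon$, the constant is $\tau_c=8/(27\epsilon^4)$.

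## 1 Introduction

Transfer learning uses plentiful source data to solve a target problem for which data are scarce. Many methods work in two stages: they learn a representation from the sources, and then fit the target on top of it. The target sample then needs to be only large enough for the second stage.

Jalan, Mazumdar, Mukherjee and Sarkar [JMMS24] brought this question to latent variable networks. They observe a whole source network, but only a small induced subgraph of the target. Their algorithm finds similar nodes in the source and averages target edges over them. It has vanishing error for one dense source, under smoothness, separation and ranking conditions. They close by asking about sparse sources and about multiple sources. The two issues often arise together: a stream of emails, for example, is a long sequence of very sparse networks whose pattern changes over time.

We show that in this setting the target has a second role. The sources may determine the latent variables while hiding them from efficient algorithms. A small target sample can remove this obstacle, and it does so at a precise size.

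**Latent variable models.** Let $(\mathcal X,\mu)$ and $(\Theta,\nu)$ be standard probability spaces. The nodes have i.i.d. latent variables $x_1,\dots,x_n\sim\mu$. Independently, the sources have i.i.d. types $\theta_1,\dots,\theta_L\sim\nu$. Given these, all edges are independent, with

$$
A^\ell_{ij}\sim\mathrm{Bernoulli}\big(\rho F(x_i,x_j,\theta_\ell)\big),\qquad A_{Q;ij}\sim\mathrm{Bernoulli}(Q_{ij}),\qquad Q_{ij}=g(x_i,x_j).
$$

The kernels $F\ge0$ and $g\in[0,1]$ are bounded, measurable, symmetric in the two nodes, and unknown. They are fixed, while $L$, $\rho$ and $n_Q$ vary with $n$. We take $L\to\infty$, but also allow a fixed list of sources by setting $\Theta=[L]$, $\nu$ uniform and $\theta_\ell=\ell$.

**Transfer from many sources.** We observe every $A^\ell$. We observe $A_Q$ only within a uniformly random set $S$ of $n_Q$ nodes. Throughout, $n_Q\to\infty$, $n_Q=o(n)$ and $n^2\rho\to\infty$. The *risk* of an estimator is $n^{-2}\mathbb E\sum_{i\ne j}(\hat Q_{ij}-Q_{ij})^2$, and the estimator is *consistent* if its risk tends to zero. The best constant estimator has limiting risk $\operatorname{Var}(g)$. Two parameters govern the problem:

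$$
d=nL\rho,\qquad \tau=nL\rho^2n_Q^2=\frac{d^2n_Q^2}{nL}.
$$

**Theorem 1.1 (Theorems 2.1, 3.3 and 3.4, informal).** *Let $1\ll d\ll\sqrt L$. Suppose that the sources and target share their latent variables, and that $F$ is balanced, irreducible and bounded away from zero. There is an explicit constant $\tau_c=\tau_c(F)$ such that, with $n_Q^*=\sqrt{\tau_c nL}/d$ and any fixed $\delta\in(0,1)$:*

1. *Exhaustive search is consistent for every $n_Q\to\infty$.*
2. *If $n_Q\ge(1+\delta)n_Q^*$, a polynomial-time algorithm is consistent.*
3. *If $n_Q\le(1-\delta)n_Q^*$, every low-degree estimator has risk at least $\operatorname{Var}(g)-o(1)$.*

For example, take two communities and $L=n$ sources, each assortative or disassortative at random, with contrast $\epsilon$ and total degree $d=n^{1/3}$. The transition occurs at $\sqrt{8/27}\,\epsilon^{-2}n^{2/3}$ target nodes.

**Relationship between sources and target.** Write $F_\theta$ and $g$ also for the integral operators on $L^2(\mu)$ with kernels $F(\cdot,\cdot,\theta)$ and $g$. All $\sigma$-algebras are taken modulo null sets.

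**Definition 1.2.** Let $\mathcal F_P$ be the $\sigma$-algebra on $\mathcal X$ generated by the functions $\int w(\theta)F_\theta u\,d\nu$, for bounded $u,w$. Let $\mathcal F_Q$ be generated by the functions $gu$. The sources and target *share their latent variables* if $\mathcal F_P=\mathcal F_Q$.

By symmetry, $F$ depends on each node only through $\mathcal F_P$, and $g$ only through $\mathcal F_Q$. The definition holds whenever distinct latent values have distinct connection profiles under both $F$ and $g$. For block models, it says that the communities are the same. The weaker relation $\mathcal F_Q\subseteq\mathcal F_P$ says that target communities are unions of source communities.

We make three contributions.

**(1) An algorithm for arbitrary kernels.** For nonconstant $g$, consistent transfer is possible exactly when $\mathcal F_Q\subseteq\mathcal F_P$ and $d\to\infty$. With shared latent variables, it is possible in polynomial time if also $\max\{d^2/L,\tau\}\to\infty$ (Theorem 2.1 and Proposition 2.2).

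**(2) A lower bound with the exact constant.** Below $n_Q^*$, low-degree estimators fail even if they process the target data arbitrarily (Theorem 3.3).

**(3) A matching algorithm.** Above $n_Q^*$, tree statistics amplify the target sample and give vanishing risk (Theorem 3.4). No finite rank, smoothness or block structure is needed.

The proofs are in Appendix A.

### 1.1 Other Related Work

Work following [JMMS24] treats low-rank matrices with missing rows and columns [JJMMS25], parametric latent space models [FQF25], and a small, fully observed target graph [WCMC25]. These papers study statistical error.

The closest work is that of Lei, Zhang and Zhu [LZZ24], on two-community multilayer networks with no target. They show that $d\to\infty$ is the statistical threshold, and that detection is hard for low-degree polynomials when $d$ is below $\sqrt L$ by a logarithmic factor. Lei and Lin [LL23] give an efficient method when $d$ exceeds $\sqrt L$ by a logarithmic factor. The gap $1\ll d\ll\sqrt L$ is thus due to these authors. We determine how much target data closes it.

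Side information has been studied in related problems. In a single sparse network with two communities, a vanishing fraction of labels does not move the threshold [KMS16]. In tensor PCA, side information helps message passing, and a scalar state evolution describes when [MR14]. Our recursion is an operator analogue of such a state evolution. In sparse Gaussian classification, Azar and Nadler [AN24] find a regime where labeled and unlabeled data succeed efficiently only together, with a gap between their upper and lower bounds.

Our lower bound uses the estimation framework of Schramm and Wein [SW22] and the dual certificate method of Sohn and Wein [SW25]. The connection between tree polynomials and message passing is developed in [MW25]. Our algorithms use weak regularity [FK99, CCF10], cut norm approximation [AN06], and color coding [AYZ95], which was applied to estimation in [HS17].

**Notation.** For $M\in\mathbb R^{I\times J}$, let $\|M\|_2$ be the root mean square of its entries, and let

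$$
\|M\|_\square=\frac1{|I||J|}\max_{\|u\|_\infty,\|w\|_\infty\le1}u^TMw .
$$

Vectors carry the Euclidean norm, functions the $L^2$ norm, and operators the operator norm. We write $\preceq$ for the semidefinite order. For a kernel $N$, the matrix $\mathbf N$ has entries $N(x_i,x_j)$ and zero diagonal. Constants $C$ may depend on all fixed quantities, but not on $n$ or on the polynomial degree $D$.

## 2 Estimating Latent Variable Models by Reweighting Sources

Adding the sources together can erase their structure. Algorithm 1 therefore clusters the observed target nodes first, and weights each source according to its edges between these clusters. It uses two ingredients.

The routine $\mathrm{Split}(M)$ partitions the rows of a matrix. It starts from the trivial partition and repeats the following step $\omega$ times. Let $\Pi$ average over the current classes. Find sign vectors $u,w$ that maximize $u^T(I-\Pi)Mw$ up to an absolute constant factor, and split every class by the sign of $u$. Such vectors can be found in deterministic polynomial time [AN06].

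Given a partition of a node set, a *table* of arity $p$ is a function of $p$ nodes that depends only on their classes and takes values in $\omega^{-1}\mathbb Z\cap[-\omega,\omega]$.

> **Algorithm 1: Estimation by reweighting sources**
>
> **Input:** $A^1,\dots,A^L$, $A_Q$, $S$, and a constant $\eta\in(0,1/10]$.
>
> 1. Divide $S$ at random into $S_0,S_1,S_2$ with $|S_0|=|S_2|=\lfloor\eta n_Q\rfloor$. Put $V=[n]\setminus(S_1\cup S_2)$. Let $\Lambda_2$ be the last $\lceil\eta L\rceil$ sources and $\Lambda_1$ the others.
> 2. For $a=1,2$, partition $S_a$ by $\mathrm{Split}(A_Q[S_a,S_a])$. Let $\mathcal Z_a$ list the vectors $\varphi/|S_a|$, extended by zero, for all tables $\varphi$ of arity one on $S_a$.
> 3. For each $Z\in\mathcal Z_1$ and $Z'\in\mathcal Z_2$, form
> $$M^{Z,Z'}=\sum_{\ell\in\Lambda_2}(Z^TA^\ell Z')\,A^\ell[V,V].$$
> 4. Form $M^0=\sum_{\ell}A^\ell[V,V]^2$ and set its diagonal to zero.
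> 5. Apply Split to every matrix from steps 3 and 4. Let $\pi$ be the common refinement of the resulting partitions.
> 6. For each pair of classes of $\pi$, let $\hat Q$ on that block be the average of $A_Q$ over the pairs of distinct nodes of $S_0$ in the block. Set all undefined entries to zero.

The numbers of matrices and classes are bounded by computable functions of $\omega$. We take the largest $\omega$ for which these bounds are at most $\log n_Q$. Then $\omega\to\infty$, and the running time is polynomial in $n$ and $L$. The matrix in step 4 is the statistic of [LL23].

**Theorem 2.1.** *Suppose that $\mathcal F_Q\subseteq\mathcal F_P$ and $d\to\infty$.*

*(a) An estimator based on exhaustive search is consistent.*

*(b) If $d^2/L\to\infty$, Algorithm 1 is consistent.*

*(c) If $\mathcal F_P=\mathcal F_Q$ and $\tau\to\infty$, Algorithm 1 is consistent.*

**Proposition 2.2.** *No estimator is consistent if $\mathcal F_Q\not\subseteq\mathcal F_P$, or if $g$ is nonconstant and $d$ is bounded along a subsequence.*

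For one source, part (b) gives efficient transfer whenever the degree diverges, without the regularity conditions of [JMMS24]. Unlike their theorem, it gives no rate.

Part (c) is where the target helps computation. Suppose that $\rho n_Q^2$ is small. Then about $L\rho n_Q^2$ sources have an edge inside $S$. A source with an edge between two specified clusters has a biased type, so the sources selected in this way do not cancel. Their union has average degree of order $L\rho n_Q^2\cdot n\rho=\tau$.

## 3 The Sharp Threshold for Balanced Sources

In this section we assume

$$
d\to\infty,\qquad d^2/L\to0. \tag{1}
$$

We consider sources for which neither degrees nor pooling reveal the latent variables.

**Definition 3.1.** The kernel $F=1+R$, with $R\ne0$, is *balanced* if, almost everywhere,

$$
\int R(x,y,\theta)\,d\mu(y)=0,\qquad\int R(x,y,\theta)\,d\nu(\theta)=0.
$$

Let $H$ be the smallest closed subspace of $L^2(\mu)$ containing the range of almost every $R_\theta$. The kernel is *irreducible* if $\{0\}$ and $H$ are the only closed subspaces of $H$ that are invariant under almost every $R_\theta$.

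Two edges in the same source are correlated through

$$
K(x,y_1,y_2,y_3)=\int R(x,y_1,\theta)\,R(y_2,y_3,\theta)\,d\nu(\theta).
$$

We regard $K$ as a Hilbert–Schmidt operator from $L^2(\mu)^{\otimes3}$ to $L^2(\mu)$.

**Definition 3.2.** For a parameter $\tau>0$, define operators on $L^2(\mu)$ by

$$
\Sigma_0=I,\qquad\Sigma_{t+1}=I+\frac\tau2\,K(\Sigma_t\otimes\Sigma_t\otimes\Sigma_t)K^*. \tag{2}
$$

Let $\tau_c=\sup\{\tau:\sup_t\|\Sigma_t\|<\infty\}$ and $n_Q^*=\sqrt{\tau_c nL}/d$.

We always have $0<\tau_c<\infty$ (Lemma A.7). Informally, $n_Q\Sigma_t$ is the effective number of labeled nodes after $t$ rounds of inference. Two partly labeled nodes give information about a source, and that source and a third node give information about a fourth node. This is why (2) is cubic.

An estimator has *degree at most $D$* if each $\hat Q_{ij}$ is a polynomial of degree at most $D$ in the source edges. Its coefficients may be arbitrary measurable functions of $(S,A_Q)$, and may depend on the model.

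**Theorem 3.3 (Lower bound).** *Assume (1). Let $F$ be balanced with $\inf F>0$, and fix $\delta\in(0,1)$. If $n_Q\le(1-\delta)n_Q^*$, then every estimator of degree*

$$
D\le\min\{d,\,L/d^2\}^{1/200}
$$

*has risk at least $\operatorname{Var}(g)-o(1)$.*

When $d$ and $L/d^2$ are powers of $n$, the theorem covers degrees that are a power of $n$. Failure at superlogarithmic degree is standard evidence of computational hardness. It is not a proof against all polynomial-time algorithms.

To match this bound, we add more weight vectors to Algorithm 1. A *ternary tree* $T$ is a rooted tree in which every vertex has either no children or three ordered children. If it has $q=q(T)$ internal vertices, it has $2q+1$ leaves. An *embedding* $\iota$ sends the internal vertices to distinct nodes of $V$ and the leaves to distinct nodes of $S_1$. It also assigns distinct sources $\ell(v)\in\Lambda_1$ to the internal vertices. Writing $v_1,v_2,v_3$ for the children of $v$, put

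$$
\chi(T,\iota)=\prod_{v\text{ internal}}\big(A^{\ell(v)}_{\iota v,\iota v_1}-\rho\big)\big(A^{\ell(v)}_{\iota v_2,\iota v_3}-\rho\big).
$$

> **Algorithm 2: Estimation with tree amplification**
>
> **Input:** as in Algorithm 1, together with the edge density $\rho$.
>
> 1. Run steps 1 and 2 of Algorithm 1.
> 2. Color each of $V$, $S_1$ and $\Lambda_1$ by index with its own $\omega$ colors, as evenly as possible. An embedding is *colorful* if it repeats no color.
> 3. For every choice of tables $\varphi_T$ of arity $2q(T)+1$ on $S_1$, one for each ternary tree of depth between $1$ and $\omega$, add to $\mathcal Z_1$ the vector supported on $V$ with
> $$Z_i=\frac1{|S_1|}\sum_T2^{-q(T)}\sum_{\substack{\iota\text{ colorful}\\ \iota(\mathrm{root})=i}}\varphi_T(\iota(\text{leaves}))\,\chi(T,\iota). \tag{3}$$
> 4. Run steps 3 to 6 of Algorithm 1.

A table is a linear combination of products of class indicators. Hence dynamic programming over subtrees and sets of colors computes (3) in $C(\omega)n^2L$ operations. We choose $\omega$ as before, also requiring $C(\omega)\le\log n_Q$. The running time remains polynomial.

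**Theorem 3.4 (Upper bound).** *Assume (1). Let $F$ be balanced and irreducible, let $\mathcal F_P=\mathcal F_Q$, and fix $\delta\in(0,1)$. If $n_Q\ge(1+\delta)n_Q^*$, then Algorithm 2 with $\eta=\delta/10$ is consistent.*

**Remark 3.5 (Two-stage methods).** Consider a block model satisfying both theorems. If its communities could be learned efficiently from the sources alone, block averaging would be consistent for every $n_Q\to\infty$. So, if Theorem 3.3 reflects the limits of polynomial time, an efficient method must use the target while learning the communities.

## 4 Examples

If $KK^*$ equals $\kappa$ times the identity on $H$, then (2) restricted to $H$ is the scalar recursion $\sigma\mapsto1+\tau\kappa\sigma^3/2$. Since $\max_{\sigma\ge1}(\sigma-1)/\sigma^3=4/27$, we get $\tau_c=8/(27\kappa)$.

**Two communities.** Let $x$ and $\theta$ be uniform signs, and let $F=1+\epsilon\theta xy$ with $0<\epsilon<1$. Take any nonconstant target. Here $H$ has dimension one and $\kappa=\epsilon^4$, so

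$$
n_Q^*=\sqrt{\frac8{27}}\cdot\frac{\sqrt{nL}}{\epsilon^2d}.
$$

The case $\epsilon=1/2$ is the model of [LZZ24] with i.i.d. labels. The condition $\inf F>0$ excludes $\epsilon=1$, where each edge is an exact parity equation and Gaussian elimination applies.

**Smooth graphons with random phase.** Let $x$ and $\theta$ be uniform on $[0,1)$, and let $F=1+\epsilon\cos2\pi(x+y-\theta)$ with $0<\epsilon<1$. Then $H$ is spanned by $\cos2\pi x$ and $\sin2\pi x$. The operators $R_\theta$ are multiples of the reflections of this plane in all axes, so $F$ is irreducible. We have $K=\frac{\epsilon^2}2\cos2\pi(x+y_1-y_2-y_3)$ and $\kappa=\epsilon^4/16$. Thus $\tau_c=128/(27\epsilon^4)$ is the threshold for every target whose profiles $g(x,\cdot)$ are distinct.

## 5 Conclusion

With many sparse sources, the amount of target data needed for efficient transfer can be set by computation alone. For balanced irreducible sources, we found the critical amount, including its constant, relative to low-degree estimators.

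Several questions remain. Our algorithms enumerate tables to avoid estimating $K$, and are designed for asymptotic analysis rather than practical use. We have not obtained convergence rates. The sharp threshold is also open when the target sees only a coarsening of the latent variables.

## References

[AN06] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[AN24] E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.

[AYZ95] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.

[CCF10] A. Coja-Oghlan, C. Cooper and A. Frieze. An efficient sparse regularity concept. *SIAM J. Discrete Math.*, 2010.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[FQF25] K. Fang, R. Qin and X. Fan. Transfer learning under latent space model. arXiv:2509.15797.

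[HS17] S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[JJMMS25] A. Jalan, Y. Jedra, A. Mazumdar, S. S. Mukherjee and P. Sarkar. Optimal transfer learning for missing not-at-random matrix completion. arXiv:2503.00174.

[JMMS24] A. Jalan, A. Mazumdar, S. S. Mukherjee and P. Sarkar. Transfer learning for latent variable network models. arXiv:2406.03437.

[KMS16] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.

[LL23] J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.*, 2023.

[LZZ24] J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

[MR14] A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

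[MW25] A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.

[SW22] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[SW25] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[WCMC25] Y. Wang, Y.-H. Cheng, D. Mukherjee and H. Cheng. Transfer learning on edge connecting probability estimation under graphon model. arXiv:2510.05527.

## A Proofs

### A.1 Preliminaries

**Lemma A.1.** *Let $\xi_e$ be independent centered random variables, and let $\mathcal A$ be a finite set of vectors $c$ with $|c_e|\le b_e$. Then*

$$
\mathbb E\max_{c\in\mathcal A}\Big|\sum_ec_e\xi_e\Big|\le3\Big(\log(2|\mathcal A|)\sum_eb_e^2\,\mathbb E\xi_e^2\Big)^{1/2}.
$$

*In particular, a symmetric $k\times k$ matrix $M$ with independent upper entries of variance at most $s^2$ has $\mathbb E\|M-\mathbb EM\|_\square\le Cs/\sqrt k$.*

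*Proof.* Symmetrize with random signs, at the cost of a factor two. Given $\xi$, the sub-Gaussian maximal inequality bounds the expected maximum by $(2\log(2|\mathcal A|)\sum b_e^2\xi_e^2)^{1/2}$. Apply Jensen's inequality. For the last claim, use the $4^k$ pairs of sign vectors. ∎

For a partition $\pi$ of the rows with averaging operator $\Pi$, write $\Delta_\pi(B)=\|(I-\Pi)B\|_\square$. Multiplication by $I-\Pi$ at most doubles the cut norm.

**Lemma A.2.** *If $\pi$ refines $\mathrm{Split}(M)$, then for every matrix $B$ and every $\lambda>0$,*

$$
\Delta_\pi(B)\le C\big(\|B\|_2\,\omega^{-1/2}+\|\lambda M-B\|_\square\big).
$$

*Proof.* The approximation guarantee in Split is invariant under scaling, so take $\lambda=1$. Let $\pi_s$ be the partition after $s$ steps. The matrices $(\Pi_{s+1}-\Pi_s)B$ are orthogonal, so one of them has $\|\cdot\|_2$ norm at most $\|B\|_2\omega^{-1/2}$. The vectors chosen at that step satisfy $\Pi_{s+1}u=u$, and hence $u^T(I-\Pi_s)Bw=u^T(\Pi_{s+1}-\Pi_s)Bw$. Therefore

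$$
c\,\Delta_{\pi_s}(M)\le\|B\|_2\omega^{-1/2}+2\|M-B\|_\square
$$

for an absolute $c>0$. Finally, $\Delta_\pi(B)\le2\Delta_{\pi_s}(B)\le2\Delta_{\pi_s}(M)+4\|M-B\|_\square$. ∎

Consider a sequence of random partitions $\pi$ of node sets $J$, with $|J|\to\infty$ and $J$ independent of the latent variables. The sequence *captures* $u\in L^1(\mu)$ if

$$
|J|^{-1}\,\mathbb E\big\|(I-\Pi)(u(x_i))_{i\in J}\big\|_1\to0.
$$

Equivalently, $(u(x_i))_i$ can be approximated in this sense by some vector that is constant on classes.

**Lemma A.3.** *The captured functions form $L^1(\mathcal C)$ for a $\sigma$-algebra $\mathcal C$. If $N$ is a bounded kernel and $\Delta_\pi(\mathbf N)\to0$ in probability, then $Nu$ is $\mathcal C$-measurable for every $u\in L^2(\mu)$.*

*Proof.* The captured functions contain the constants and are closed under linear combinations, pairwise maxima and $L^1$ limits. Every such subspace has the form $L^1(\mathcal C)$.

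For $|u|\le1$, the vector $|J|^{-1}\mathbf N(u(x_j))_j$ is within $\Delta_\pi(\mathbf N)$, in mean absolute value, of a vector constant on classes. By the law of large numbers, it also approximates $((Nu)(x_i))_i$. Thus $Nu$ is captured. General $u$ follows by continuity. ∎

**Lemma A.4.** *Let $a\in\{1,2\}$, and let $\varphi$ be a fixed bounded $\mathcal F_Q^{\otimes p}$-measurable function. There is a table $\hat\varphi$ on $S_a$, bounded by $\|\varphi\|_\infty+1$, such that the average of $(\hat\varphi(i_1,\dots,i_p)-\varphi(x_{i_1},\dots,x_{i_p}))^2$ over distinct indices tends to zero in expectation. The table depends only on $x_{S_a}$ and $A_Q[S_a,S_a]$.*

*Proof.* Lemma A.1 gives $\mathbb E\|A_Q[S_a,S_a]-\mathbf g\|_\square\to0$. By Lemmas A.2 and A.3, the partition of $S_a$ captures all bounded $\mathcal F_Q$-measurable functions. Approximate $\varphi$ in $L^2$, to any fixed accuracy, by a finite sum of products of such functions. Replace each factor by its class averages, then clip and round. This shows that the best table with the stated bound has vanishing error. ∎

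From now on, $\mathcal C$ is the $\sigma$-algebra captured by the final partition $\pi$ of $V$. We call a bounded function $v$ *missed* if $\mathbb E[v\mid\mathcal C]=0$.

**Lemma A.5.** *Suppose that $\mathcal F_Q\subseteq\mathcal F_P$. Step 6 of Algorithm 1 is consistent if $\mathcal F_P\subseteq\mathcal C$. This holds if every missed $v$ satisfies $F_\theta v=0$ for almost every $\theta$.*

*Proof.* Under the last condition, each generator $\int wF_\theta u\,d\nu$ of $\mathcal F_P$ is orthogonal to all missed functions. It is therefore $\mathcal C$-measurable.

If $\mathcal F_P\subseteq\mathcal C$, then $g$ is an $L^2$ limit of finite sums of products of bounded captured functions. Hence $\mathbb E\|Q-\Pi Q\Pi\|_2^2\to0$ on $V\times V$.

Condition on $V$, $\pi$ and the latent variables. The set $S_0$ is uniform in $V$, and its target edges have not been used. Consider a block of $\pi\times\pi$ with relative size $p$ and mean $\bar Q$. Let $\hat p$ be the fraction of pairs of $S_0$ in this block. The sample averages $\hat p$ and $\hat p\hat Q$ have mean absolute errors $O(n_Q^{-1/2})$ as estimates of $p$ and $p\bar Q$. Since $0\le\hat Q\le1$, this gives $p\,\mathbb E|\hat Q-\bar Q|=O(n_Q^{-1/2})$. Sum over at most $\log^2n_Q$ blocks. Pairs outside $V\times V$ contribute $O(n_Q/n)$. ∎

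### A.2 Proofs of Theorem 2.1 and Proposition 2.2

#### A.2.1 Reweighting the sources

A *probe* for $z\in L^2(\mu)$ is a sequence of random vectors $Z\in\mathcal Z_1$ such that

$$
\sup_{\|u\|_\infty\le1}\mathbb E\Big(\sum_iZ_iu(x_i)-\langle z,u\rangle\Big)^2\to0. \tag{4}
$$

We require $Z$ to depend only on $x_{S_1}$, on $A_Q[S_1,S_1]$, and on the sources in $\Lambda_1$ restricted to $V\cup S_1$. The algorithm does not need to identify a probe, since it uses every vector in the list.

**Lemma A.6.** *Suppose that $\mathcal F_P=\mathcal F_Q$, $d\to\infty$ and $d\le L$. If $z$ has a probe with $n_Q\mathbb E\|Z\|^2/\tau\to0$, then every missed $v$ satisfies $\langle z,F_\theta v\rangle=0$ for almost every $\theta$.*

*Proof.* Put $\phi(\theta)=\langle z,F_\theta v\rangle$, and let $N=\int\phi(\theta)F_\theta\,d\nu$. This is a bounded kernel. The function $\phi$ is unchanged if $v$ is replaced by $v'=\mathbb E[v\mid\mathcal F_Q]$. Lemma A.4 gives $Z'\in\mathcal Z_2$ satisfying (4) for $v'$, with $\|Z'\|_1\le C$ and $\|Z'\|^2\le C/n_Q$. Define

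$$
\hat\phi(\theta)=\sum_{i,j}Z_iZ'_jF(x_i,x_j,\theta).
$$

The function $u=\sum_jZ'_jF(\cdot,x_j,\theta)$ is bounded and independent of $(Z,x_{V\cup S_1})$. Apply (4) to $Z$ with this function, and then to $Z'$ with $F_\theta z$. This gives $\mathbb E\|\hat\phi-\phi\|^2\to0$.

Condition on $Z$, $Z'$ and all $x_i$. For $\ell\in\Lambda_2$, let $w_\ell=Z^TA^\ell Z'/\rho$. The pairs $(\theta_\ell,w_\ell)$ are i.i.d., and

$$
\mathbb E[w_\ell\mid\theta_\ell]=\hat\phi(\theta_\ell),\qquad\mathbb Ew_\ell^2\le s^2:=\|\hat\phi\|^2+C\|Z\|^2\|Z'\|^2/\rho.
$$

Let $M=M^{Z,Z'}/(\rho^2|\Lambda_2|)$. The weights use only edges meeting $S_2$. So, given also all $(\theta_\ell,w_\ell)$, the upper entries of $M$ are independent. Their variances are at most $C\sum_\ell w_\ell^2/(\rho L^2)$, and their means are $|\Lambda_2|^{-1}\sum_\ell w_\ell F(x_i,x_j,\theta_\ell)$. Each mean differs from $\int\hat\phi(\theta)F(x_i,x_j,\theta)\,d\nu$ by at most $Cs/\sqrt L$ in expectation. Lemma A.1 now bounds the conditional expectation of $\|M-\mathbf N\|_\square$ by

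$$
C\big(\|\hat\phi-\phi\|+s/\sqrt L+s/\sqrt d\big).
$$

Since $\rho d=\tau/n_Q^2$, we have $s^2/d\le\|\hat\phi\|^2/d+Cn_Q\|Z\|^2/\tau$. The bound therefore tends to zero in probability. By Lemmas A.2 and A.3, $Nz$ is $\mathcal C$-measurable. Hence $0=\langle v,Nz\rangle=\int\phi^2d\nu$. ∎

#### A.2.2 Consistency and its limits

*Proof of Theorem 2.1.* (a) Arrange the entries $A^\ell_{ij}/\rho$ as a matrix with rows $i\in V$ and columns $(j,\ell)\in V\times[L]$. In Split and in the cut norm, allow only column vectors of product form $u'\otimes w$, and maximize by exhaustive search. The proof of Lemma A.2 is unchanged. By Lemma A.1, the noise has expected restricted cut norm at most

$$
C\sqrt{\frac{n+L}{n^2L\rho}}=C\sqrt{\frac1d+\frac1{n^2\rho}}\to0.
$$

Test against $(u(x_j)w(\theta_\ell))_{j,\ell}$, as in Lemma A.3. This shows that every $\int wF_\theta u\,d\nu$ is captured. Use this partition in step 6 and apply Lemma A.5.

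(b) Condition on the latent variables and source types. Assign each node of $V$ independently and uniformly to one of three sets $I_1,I_2,I_3$. Let $Y$ and $Y'$ have entries $A^\ell_{ij}$, columns $(j,\ell)\in I_3\times[L]$, and rows in $I_1$ and $I_2$ respectively. Pad both with zero rows. Then $M^0$ is $27$ times the average of $YY'^T$ over assignments.

For a fixed assignment, all entries of $Y$ and $Y'$ are independent, and

$$
YY'^T-\mathbb E[YY'^T]=(Y-\mathbb EY)Y'^T+(\mathbb EY)(Y'-\mathbb EY')^T.
$$

Apply Lemma A.1 to the first term given $Y'$. The coefficients are bounded by the column sums of $Y'$, whose second moments are $O(n\rho+n^2\rho^2)$. In the second term, the coefficients are $O(n\rho)$. Thus

$$
\mathbb E\Big\|\frac{M^0-\mathbb EM^0}{nL\rho^2}\Big\|_\square\le C\,\frac{\sqrt{n^3L\rho\,(n\rho+n^2\rho^2)}}{n^3L\rho^2}\le C\Big(\frac{\sqrt L}d+\frac1{\sqrt d}\Big)\to0.
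$$

By the law of large numbers, the normalized mean approximates $\mathbf N$ for $N=\int F_\theta^2\,d\nu$. Lemmas A.2 and A.3 give $0=\langle v,Nv\rangle=\int\|F_\theta v\|^2d\nu$ for every missed $v$. Apply Lemma A.5.

(c) Along a subsequence with $d>L$, part (b) applies. So assume that $d\le L$. By Lemma A.4, each bounded $\mathcal F_Q$-measurable $z$ has a probe with $\|Z\|^2\le C/n_Q$. For missed $v$, Lemma A.6 shows that $F_\theta v$ is orthogonal to a countable dense set of such $z$, for almost every $\theta$. Since $F_\theta v$ is $\mathcal F_Q$-measurable, it vanishes. Apply Lemma A.5. ∎

*Proof of Proposition 2.2.* Consider distinct $i,j\notin S$. The data depend on $x_i,x_j$ only through $\mathcal F_P$. So the mean squared error at $(i,j)$ is at least $\|g-\mathbb E[g\mid\mathcal F_P\otimes\mathcal F_P]\|^2$. This is positive unless $\mathcal F_Q\subseteq\mathcal F_P$.

For the second claim, generate each source edge by comparing its probability with an independent uniform variable. Consider the event that all these uniforms at $i$ and $j$ exceed $\rho\|F\|_\infty$. It is independent of the latent variables and has probability at least $(1-\rho\|F\|_\infty)^{2nL}$. This is bounded away from zero when $d$ is bounded. On the event, the data are independent of $(x_i,x_j)$, so the conditional error is at least $\operatorname{Var}(g)$. ∎

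### A.3 Trees and a Counting Identity

For a single leaf, let $r_T=I$. For a ternary tree whose root has subtrees $T_1,T_2,T_3$, let $r_T=K(r_{T_1}\otimes r_{T_2}\otimes r_{T_3})$. Induction in (2) gives

$$
\Sigma_t=\sum_{\operatorname{depth}(T)\le t}(\tau/2)^{q(T)}\,r_Tr_T^*. \tag{5}
$$

In particular, $\Sigma_t$ increases in both $t$ and $\tau$.

**Lemma A.7.** *We have $0<\tau_c<\infty$. For $\tau<\tau_c$,*

$$
G(\tau):=\sum_{q(T)\ge1}(\tau/2)^{q(T)}\|r_T\|_{\mathrm{HS}}^2<\infty.
$$

*Proof.* The bound $\|\Sigma_{t+1}\|\le1+\frac\tau2\|K\|^2\|\Sigma_t\|^3$ gives $\tau_c>0$. Since $R\ne0$, there is a unit $\xi\in L^2(\mu)^{\otimes2}$ for which the self-adjoint operator $N=K(\cdot\otimes\xi)=\int\langle R_\theta,\xi\rangle R_\theta\,d\nu$ is nonzero. As $\Sigma_t^{\otimes2}\succeq\xi\xi^*$, we have $\Sigma_{t+1}\succeq\frac\tau2N\Sigma_tN$. This diverges when $\tau\|N\|^2>2$. Finally,

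$$
G(\tau)=\sup_t\operatorname{tr}(\Sigma_t-I)\le\frac\tau2\|K\|_{\mathrm{HS}}^2\sup_t\|\Sigma_t\|^3.\qquad∎
$$

Fix a set of $m$ nodes, called *seeds*, and call the other nodes *hidden*. A *triple* $e=(\{i,j\},\ell)$ indexes a source edge. We write $A_e,F_e,R_e$ for the corresponding values. For a set $\alpha$ of triples, let $F^\alpha=\prod_{e\in\alpha}F_e$, and similarly for other products.

The *degree* of a node or source in $\alpha$ is the number of triples containing it. The *incidence multigraph* of $\alpha$ has the hidden nodes and sources of $\alpha$ as vertices. Each triple joins its source to each of its hidden nodes. We call $\alpha$ *connected* if this multigraph is connected. In that case, let $j_3$ be its cycle rank, and put

$$
j_1=1+\sum_{\text{hidden nodes}}(\deg-2),\qquad j_2=\sum_{\text{sources}}(\deg-2),\qquad j_4=\sum_{\text{seeds}}(\deg-1).
$$

The sums range over the objects occurring in $\alpha$.

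**Lemma A.8.** *If $\alpha$ is connected and has $a$ hidden nodes, $s$ seeds and $b$ sources, then*

$$
\rho^{|\alpha|}n^am^sL^b=m\,(nL\rho^2m^2)^{|\alpha|/2}\Big(\frac mn\Big)^{j_1}\Big(\frac m{\sqrt{nL}}\Big)^{j_2}\Big(\frac n{m^2}\Big)^{j_3}\Big(\frac1m\Big)^{j_4}.
$$

*Proof.* The multigraph has $k=2|\alpha|-s-j_4$ edges. Thus $j_1=1+k-2a$, $j_2=|\alpha|-2b$ and $j_3=k-a-b+1$. Compare the exponents of $\rho$, $n$, $m$ and $L$. ∎

We use this with $m\asymp\sqrt{nL}/d$. The first three ratios then have orders $(dn^2\rho)^{-1/2}$, $1/d$ and $d^2/L$. The fourth is the product of the first and third. Under (1), the largest of the four satisfies

$$
\varepsilon\le C\max\{d^{-1/2},\,d^2/L\}\to0. \tag{6}
$$

### A.4 Proof of Theorem 3.3

Let $m=\lfloor(1-\delta/2)n_Q^*\rfloor$. Condition on $S$, fix a node $o\notin S$, and choose $m$ seeds that include $S$ and exclude $o$. Write $\mathbb E_0$ for expectation given $A_Q$ and the latent variables of the seeds. Under $\mathbb E_0$, the hidden latent variables and the source types remain independent with their original laws.

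**Proposition A.9.** *Let $h$ be a function of $x_o$ and the seed variables, with $|h|\le1$ and $\mathbb E_0h=0$. Let $p$ have degree at most $D$ in the source edges, with coefficients depending on $A_Q$. Under the assumptions of Theorem 3.3, uniformly in $h$ and $p$,*

$$
|\mathbb E[hp]|\le o(1)\,(\mathbb Ep^2)^{1/2}.
$$

We prove this by constructing a random variable of small norm that has the same correlations as $h$ with all such polynomials.

#### A.4.1 A dual certificate

Define numbers $v_\alpha$, depending on the seed variables, recursively by

$$
\sum_{\beta\subseteq\alpha}v_\beta\,\frac{\mathbb E_0[F^\beta R^{\alpha\setminus\beta}]}{\mathbb E_0F^\beta}=\mathbb E_0[hR^\alpha]. \tag{7}
$$

The coefficient of $v_\alpha$ is one, and $v_\emptyset=0$. Put

$$
Y_e=\frac{A_e-\rho F_e}{1-\rho F_e},\qquad W=\sum_{|\beta|\le D}\frac{v_\beta}{\mathbb E_0F^\beta}\,Y^\beta.
$$

Given all latent variables and types, the $Y_e$ are independent and centered. They satisfy $\mathbb E[Y_e(A_e-\rho)]=\rho F_e$ and $\mathbb EY_e^2\le\tilde\rho F_e$, where $\tilde\rho=\rho/(1-\rho\|F\|_\infty)$.

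It follows from (7) that $\mathbb E_0[W(A-\rho)^\alpha]=\mathbb E_0[h(A-\rho)^\alpha]$ whenever $|\alpha|\le D$. These products span the polynomials of degree at most $D$. Hence

$$
\mathbb E[hp]=\mathbb E[Wp],\qquad\mathbb EW^2\le\sum_{|\alpha|\le D}\tilde\rho^{|\alpha|}\,\mathbb E\frac{v_\alpha^2}{\mathbb E_0F^\alpha}. \tag{8}
$$

It remains to show that $\mathbb EW^2\to0$.

Call $\alpha$ *admissible* if it is connected, contains $o$, and every source and every hidden node other than $o$ in it has degree at least two.

**Lemma A.10.** *If $\alpha$ is not admissible, then $v_\alpha=0$.*

*Proof.* Use induction on $|\alpha|$. Suppose that a source, or a hidden node other than $o$, occurs in just one triple $e$. By balance, the right side of (7) vanishes, as does each term with $e\notin\beta$. Proper subsets containing $e$ are not admissible. Thus $v_\alpha=0$.

Otherwise, let $\alpha_0\subsetneq\alpha$ be the component of $o$, possibly empty. The only proper subsets contributing to (7) lie in $\alpha_0$. By independence and (7) for $\alpha_0$, they sum to $\mathbb E_0[hR^{\alpha_0}]\,\mathbb E_0[R^{\alpha\setminus\alpha_0}]$. This equals the right side, so again $v_\alpha=0$. ∎

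#### A.4.2 Control of the coefficients

Fix an admissible $\alpha$ with $|\alpha|\le D$. Its four numbers $j_1,\dots,j_4$ are nonnegative. Let $j$ be their sum. Mark the following sources as *exceptional*:

- those containing $o$ or a hidden node of degree at least three, of which there are at most $1+3j_1$;
- those of degree at least three, at most $j_2$;
- the source endpoints of the edges outside a fixed spanning tree of the incidence multigraph, at most $j_3$;
- those containing a seed of degree at least two, at most $2j_4$.

There are at most $3j+1$ exceptional sources. They contain at most $7j+2$ triples, which we also call exceptional.

Every other source is *ordinary*. It has two triples on four distinct nodes. The ordinary sources, joined along shared hidden nodes, form a forest. A *leg* of a component $U$ of this forest is a node occurring once in $U$. A leg is either a seed that occurs nowhere else, or a hidden node whose only other occurrence is in an exceptional triple. By connectivity, each component has a hidden leg.

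Integrating $R^U$ over the source types and the non-leg nodes gives a function $r_U$ of the legs. It is a contraction of copies of $K$. Rooting $U$ at any leg gives a ternary tree $T$ with $\|r_U\|=\|r_T\|_{\mathrm{HS}}$.

**Lemma A.11.** *With the product taken over the forest components,*

$$
\mathbb E\frac{v_\alpha^2}{\mathbb E_0F^\alpha}\le(CD^{42})^{j+1}\prod_U\|r_U\|^2.
$$

*Proof.* First, $\mathbb E_0F^U=1$ for each component. To see this, integrate a hidden leg, which removes one factor $F_e$ by balance. Then integrate the type of that source, which removes its other factor. Continue outward through the tree. The components are independent, so

$$
\mathbb E_0F^\alpha\ge(\inf F)^{7j+2}. \tag{9}
$$

Call each exceptional triple and each forest component a *unit*. There are $k\le\min\{D,3(7j+2)\}$ units. Put $b_U=\|R\|_\infty$ for an exceptional triple and $b_U=\mathbb E_0|r_U|$ for a component.

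Every admissible subset of $\alpha$ is a union of units, because it contains both or neither of the triples at each ordinary source and at each hidden node of the forest. If $\beta\subset\beta'\subseteq\alpha$ are admissible, then

$$
|\mathbb E_0[F^\beta R^{\beta'\setminus\beta}]|\le\mathbb E_0[F^\beta]\prod_{U\subseteq\beta'\setminus\beta}b_U,\qquad|\mathbb E_0[hR^{\beta'}]|\le\prod_{U\subseteq\beta'}b_U. \tag{10}
$$

For the first bound, integrate the interiors of the components in $\beta'\setminus\beta$, and bound its exceptional triples by $\|R\|_\infty$. A hidden leg of one of these components cannot occur in $\beta$, since it would have degree one there. So the remaining factors $|r_U|$ are independent of each other and of $F^\beta$. The second bound follows in the same way, using $|h|\le1$.

By (7), (10) and induction, an admissible union $\beta$ of $i$ units satisfies $|v_\beta|\le B_i\prod_{U\subseteq\beta}b_U$, where $B_i=1+\sum_{l=1}^{i-1}\binom il B_l$. The number $B_i$ counts the ordered partitions of an $i$-element set, so $B_i\le i^i$. In particular, $B_k^2\le D^{42(j+1)}$.

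Different components have different seeds. Jensen's inequality therefore gives $\mathbb E\prod b_U^2\le\prod\|r_U\|^2$, with both products over components. Combine these bounds with (9). ∎

#### A.4.3 Summing over forests

Since $\rho\to0$, there is a constant $\tau_1<\tau_c$ such that $nL\tilde\rho^2m^2\le\tau_1$ for large $n$.

Fix $j$ and the number $q$ of ordinary sources. A *description* of $\alpha$ lists its exceptional triples and its ordinary sources. It also orders the two triples of each ordinary source and the two nodes of each triple. Each $\alpha$ has at least $8^qq!$ descriptions.

The *pattern* of a description records which positions hold equal objects, and whether each node is $o$, another hidden node, or a seed. It is determined by:

1. a matching of some of the $4q$ ordinary node positions, which joins the $q$ numbered sources into a forest;
2. the number of exceptional triples and, for each of their three positions, its kind and the first position holding the same object, with ordinary positions listed first.

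All remaining ordinary positions hold distinct seeds. Item 2 has at most $(7j+2)(9D)^{3(7j+2)}\le(CD^{21})^{j+1}$ choices.

Since $o$ is fixed, a pattern is realized by at most $n^{a-1}m^sL^b$ descriptions. By Lemma A.8, this number times $\tilde\rho^{|\alpha|}$ is at most $C^{j+1}\tau_1^q\varepsilon^{j+1}$. Thus (8) and Lemmas A.10 and A.11 give

$$
\mathbb EW^2\le\sum_{j\ge0}(CD^{63}\varepsilon)^{j+1}\sum_{q\ge0}\frac{\tau_1^q}{8^qq!}\sum_{\text{forests on }[q]}\ \prod_U\|r_U\|^2. \tag{11}
$$

By the exponential formula, the sum over $q$ equals the exponential of the same sum restricted to nonempty connected forests. A connected forest with a distinguished leg is specified by a ternary tree, a numbering of its $q$ internal vertices, and one of four entry positions at each source. Indeed, the first child occupies the position paired with the entry, and the other two children occupy the remaining positions in order. So the restricted sum is at most

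$$
\sum_{q\ge1}\frac{\tau_1^q}{8^qq!}\;q!\,4^q\sum_{q(T)=q}\|r_T\|_{\mathrm{HS}}^2=G(\tau_1)<\infty.
$$

By (6) and the bound on $D$, we have $D^{63}\varepsilon\to0$. Hence (11) tends to zero. Proposition A.9 follows from (8) and the Cauchy–Schwarz inequality. ∎

#### A.4.4 Overall error

Fix distinct $i,j\notin S$. Put $\bar g=\iint g\,d\mu\,d\mu$ and $g_1(y)=\int g(x,y)\,d\mu(x)$. Then

$$
Q_{ij}-\bar g=\big(g(x_i,x_j)-g_1(x_j)\big)+\big(g_1(x_j)-\bar g\big).
$$

Apply Proposition A.9 to the first term with $o=i$ and with $j$ among the seeds. This is possible because $n_Q+1\le m<n$ for large $n$. Apply it to the second term with $o=j$. For $p=\hat Q_{ij}-\bar g$, which we may assume is square integrable, we obtain

$$
\mathbb E(\hat Q_{ij}-Q_{ij})^2\ge\operatorname{Var}(g)-o(1)(\mathbb Ep^2)^{1/2}+\mathbb Ep^2\ge\operatorname{Var}(g)-o(1).
$$

This holds uniformly for a $1-o(1)$ fraction of the pairs, which proves Theorem 3.3. ∎

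### A.5 Proof of Theorem 3.4

#### A.5.1 Divergence in every direction

Above $\tau_c$, the definition gives only $\|\Sigma_t\|\to\infty$. We need a stronger statement, for every fixed direction in $H$.

**Lemma A.12.** *If $F$ is balanced and irreducible and $\tau>\tau_c$, then $\langle z,\Sigma_t^{-1}z\rangle\to0$ for every $z\in H$.*

*Proof.* We first show that the subspace $\mathcal D=\{y:\sup_t\langle y,\Sigma_ty\rangle<\infty\}$ is not dense. Suppose that it is. Let $f(\Sigma)=\frac12K\Sigma^{\otimes3}K^*$, with derivative

$$
f'(\Sigma)X=\tfrac12K(X\otimes\Sigma\otimes\Sigma+\Sigma\otimes X\otimes\Sigma+\Sigma\otimes\Sigma\otimes X)K^*.
$$

For $\Sigma,X\succeq0$, this is monotone in both arguments, and

$$
f'(\Sigma)X\preceq f(\Sigma+X)-f(\Sigma)\preceq f'(\Sigma+X)X. \tag{12}
$$

The kernel $K$ is invariant under the permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ of its arguments. Hence $f'(\Sigma)$ is a bounded self-adjoint map on the symmetric Hilbert–Schmidt operators.

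Choose $\tau_c<\tau''<\tau'<\tau$, and let $\Sigma'_t$ and $\Sigma''_t$ be the iterates at $\tau'$ and $\tau''$. Put $\gamma=\sqrt{\tau'/\tau}$ and $E_s=\Sigma_s-\gamma\Sigma'_s$. We have $E_0=(1-\gamma)I$ and $\gamma\Sigma'_{s+1}=\gamma I+\tau f(\gamma\Sigma'_s)$. By (12) and induction,

$$
E_{s+1}\succeq(1-\gamma)I+\mathcal M_sE_s,\qquad\text{where }\mathcal M_s=\tau'f'(\Sigma'_s).
$$

Since $\Sigma'_s$ increases, it follows that $(1-\gamma)\mathcal M_t^k(I)\preceq\Sigma_{t+k}$ for all $t,k$.

For $y\in\mathcal D$ and $X=yy^*$, we conclude that

$$
\|\mathcal M_t^kX\|_{\mathrm{HS}}^2=\langle y,(\mathcal M_t^{2k}X)y\rangle\le\frac{\|y\|^2}{1-\gamma}\,\langle y,\Sigma_{t+2k}y\rangle
$$

is bounded in $k$. So the spectral measure of $\mathcal M_t$ at $X$ is supported in $[-1,1]$. Such operators $X$ span a dense subspace, so $\|\mathcal M_t\|\le1$ for every $t$.

By (12), the increments $X_t=\Sigma''_{t+1}-\Sigma''_t$ satisfy $0\preceq X_t\preceq(\tau''/\tau')\mathcal M_tX_{t-1}$. The Hilbert–Schmidt norm is monotone on positive operators, and it is finite for $X_0=\tau''f(I)$. The increments therefore decay geometrically. Thus $\Sigma''_t$ is bounded, contradicting $\tau''>\tau_c$.

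Next, the operators $\Sigma_t^{-1}$ decrease to a strong limit $B\succeq0$. For any $z$ and $t\ge s$,

$$
\langle\Sigma_t^{-1}z,\Sigma_s\Sigma_t^{-1}z\rangle\le\langle z,\Sigma_t^{-1}z\rangle\le\|z\|^2.
$$

Letting $t\to\infty$ shows that the range of $B$ lies in $\mathcal D$. Hence $\ker B\ne\{0\}$. Also $\ker B\subseteq H$, since every $\Sigma_t$ is the identity on $H^\perp$.

Finally, (2) and the Cauchy–Schwarz inequality give, for every $\zeta$,

$$
\langle K\zeta,\Sigma_{t+1}^{-1}K\zeta\rangle\le\frac2\tau\,\langle\zeta,(\Sigma_t^{-1})^{\otimes3}\zeta\rangle.
$$

Take $z\in\ker B$, $v\perp\ker B$ and $\zeta=z\otimes v\otimes z$. The right side tends to zero, so $K\zeta\in\ker B$. Therefore

$$
0=\langle v,K\zeta\rangle=\int\langle v,R_\theta z\rangle^2\,d\nu.
$$

By separability, $\ker B$ is invariant under almost every $R_\theta$. Irreducibility gives $\ker B=H$. ∎

#### A.5.2 Moments of the tree statistics

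By passing to subsequences, we may assume that $\tau$ has a limit $\tau_0\in[(1+\delta)^2\tau_c,\infty]$. If $\tau_0=\infty$, the proof of Theorem 2.1(c) applies to Algorithm 2. So assume that $\tau_0<\infty$. Take $S_1$ as the seeds, with $m=|S_1|$. Then (6) holds, and

$$
|V||\Lambda_1|\rho^2m^2\to\tau_1:=(1-2\eta)^2(1-\eta)\tau_0>\tau_c.
$$

Below, $\Sigma_t$ denotes the iterates at $\tau_1$.

**Lemma A.13.** *Fix $t$ and $y\in L^2(\mu)$. Algorithm 2 has a probe $Z$ for $(\Sigma_t-I)y$ such that*

$$
\limsup_n\,m\,\mathbb E\|Z\|^2\le\langle y,(\Sigma_t-I)y\rangle.
$$

*Proof.* For each tree of depth between $1$ and $t$, the function $r_T^*y$ is bounded and depends on each argument only through $\mathcal F_P=\mathcal F_Q$. Let $\varphi_T$ be its table from Lemma A.4. Use the zero table for deeper trees, and define $Z$ by (3). Write $\mathbb E_0$ for expectation given $x_{S_1}$ and $A_Q[S_1,S_1]$. Under $\mathbb E_0$, the tables are fixed and bounded.

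An embedded tree determines a set $\alpha$ of $2q$ triples, with $\chi(T,\iota)=(A-\rho)^\alpha$. Its root has degree one, and its other hidden nodes and its sources have degree two. Each such $\alpha$ comes from exactly $2^q$ pairs $(T,\iota)$, obtained by exchanging second and third children. For any two such sets,

$$
\mathbb E_0\big|(A-\rho)^\alpha(A-\rho)^\beta\big|\le C\rho^{|\alpha\cup\beta|}. \tag{13}
$$

Since $t$ is fixed, the unions $\alpha\cup\beta$ have finitely many shapes, and each union comes from a bounded number of pairs.

*The mean.* Let $|u|\le1$. For an embedding rooted at $i$,

$$
\mathbb E_0[u(x_i)\chi(T,\iota)]=\rho^{2q}\,(r_T^*u)(x_{\iota(\text{leaves})}).
$$

The number of colorful embeddings of $T$ is $(1-o(1))|V|^qm^{2q+1}|\Lambda_1|^q$. By Lemma A.4 and the $O(1/m)$ variance bound for bounded U-statistics,

$$
\mathbb E_0\sum_iZ_iu(x_i)\to\sum_{1\le\operatorname{depth}(T)\le t}(\tau_1/2)^{q(T)}\langle r_T^*y,r_T^*u\rangle=\langle(\Sigma_t-I)y,u\rangle.
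$$

The convergence is in $L^2$, uniformly in $u$.

*The variance.* Under $\mathbb E_0$, two terms of $\sum_iZ_iu(x_i)$ are independent unless their trees share a hidden node or a source. In that case, the union is connected and has at most two hidden nodes of degree one. So $j_1\ge-1$ and $j_2,j_3,j_4\ge0$. By (13) and Lemma A.8, the conditional variance is at most $Cm^{-2}\cdot m\cdot(n/m)=Cn/m^2$, which tends to zero. This proves (4).

*The norm.* Expand $m^2\sum_i\mathbb E_0Z_i^2$ over pairs $\alpha,\beta$ with the same root. Their union is connected and has $j_1,\dots,j_4\ge0$.

Suppose that all four numbers vanish. Then the root has degree one in the union, and all other hidden nodes and sources have degree two. So $\alpha$ contains every triple of the union at each of its own hidden nodes and sources. By connectivity, $\alpha$ is the whole union. The same holds for $\beta$, so $\alpha=\beta$. By (13) and Lemma A.8, the pairs with $\alpha\ne\beta$ therefore contribute $O(m\varepsilon)=o(m)$.

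For $\alpha=\beta$, use $\mathbb E[(A_e-\rho)^2\mid x,\theta]\le\rho(F_e+\rho)$. Integrating outward from the root gives $\mathbb E_0F^\alpha=1$. Hence $\mathbb E_0[\chi(T,\iota)^2]\le(1+o(1))\rho^{2q}$. The coefficient of $(A-\rho)^\alpha$ in $mZ_i$ is an average of $2^q$ table values. By Jensen's inequality, the diagonal terms contribute at most

$$
(1+o(1))\sum_T2^{-q}\rho^{2q}\sum_\iota\varphi_T(\iota(\text{leaves}))^2.
$$

By Lemma A.4 and (5), this has expectation $m\big(\langle y,(\Sigma_t-I)y\rangle+o(1)\big)$. ∎

#### A.5.3 Overall error

Fix $z\in H$. Put $y_t=\Sigma_t^{-1}z$ and $e_t=\langle z,y_t\rangle=\langle y_t,\Sigma_ty_t\rangle$. Lemma A.12 gives $e_t\to0$, and $\|y_t\|^2\le e_t$.

For each fixed $t$, Lemma A.13 gives a probe for $z-y_t$ with $\limsup_n m\,\mathbb E\|Z\|^2\le e_t$. Let $t$ grow sufficiently slowly with $n$. This yields a probe for $z$ with $n_Q\mathbb E\|Z\|^2\to0$.

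Let $v$ be missed. By (1), we have $d\le L$ for large $n$, so Lemma A.6 applies. Using a countable dense set of $z\in H$, we find that $F_\theta v\perp H$ for almost every $\theta$. But $v$ has mean zero, so $F_\theta v=R_\theta v\in H$. Thus $F_\theta v=0$ for almost every $\theta$, and Lemma A.5 proves Theorem 3.4. ∎
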